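\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}

\title{When Collision Counts Determine Mutual Information:\\ A Sharp Threshold for Generic Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginals of an $a\times b$ joint distribution and its collision probabilities of orders $2,\ldots,r$ leave its Shannon mutual information undetermined whenever $(a-1)(b-1)\ge r$. We show that the collision counts of a finite sample can carry much more information than these population values. Fix $a,b\ge2$ and $r\ge3$. Suppose that one observes the exact joint collision counts through order $r$ and the two marginal histograms, which the marginal collision counts supply when $a,b\le r$. Then some estimator of mutual information is consistent at almost every distribution if and only if
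\[
(a-1)(b-1)<\tfrac12(r-1)(r+2).
\]
Below this threshold, for almost every distribution, the counts determine the whole contingency table up to relabeling with probability tending to one. Above it, every estimator fails at almost every distribution. For $a\times a$ tables, sample counts of order about $\sqrt2\,a$ thus achieve what population moments cannot achieve below order about $a^2$. The estimator uses the integrality of the counts and is discontinuous. The proof rests on a power-saving bound and an asymptotic formula, valid also at the critical point, for Vinogradov's system with row and column constraints.
\end{abstract}

\section{Introduction}

Estimators of Shannon entropy and mutual information usually start from the full table of observed frequencies. This is true of the plug-in estimator and its corrections \cite{miller,paninski} and of the optimal estimators for large alphabets \cite{valiant,jiao,wu}. Collision counts are a far shorter summary. They record how many pairs, triples, and larger tuples of observations coincide, and they are the standard tool for estimating R\'enyi entropies of integer order \cite{acharya,skorski}. The extent to which such R\'enyi entropies constrain Shannon entropy has been studied through extrapolation and joint ranges \cite{zyczkowski,harremoes}.

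Gates \cite{gates2026} recently developed this subject into a theory of finite-resolution information. That work builds approximations to mutual information from the marginal and joint collision counts of orders $2,\ldots,r$. It shows that the approximations converge to targets that generally differ from the Shannon value, and that finitely many population collision probabilities do not in general determine entropy. These results suggest an error floor at each order. If the exact probabilities are insufficient, it would seem that noisy estimates of them must be insufficient too.

Here we examine that inference by asking: \emph{for which alphabets can any procedure estimate Shannon mutual information consistently from collision counts of order at most $r$?} The answer differs from the population answer. Given its marginals, an $a\times b$ distribution has
\[
\nu=(a-1)(b-1)
\]
free parameters, and each population collision probability fixes one of them. In a sample of size $N$, however, the order-$k$ count is an integer of size about $N^k$, while each entry of the table is an integer of size about $N$. The count has room for $k$ entries. The counts through order $r$ have room for
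\[
\kappa=2+3+\cdots+r=\tfrac12(r-1)(r+2)
\]
entries. We prove that, for fixed $a,b\ge2$ and $r\ge3$ and with the marginal histograms observed, consistent estimation at almost every distribution is possible exactly when $\nu<\kappa$.

The underlying arithmetic problem is to count pairs of integer tables with the same row sums, column sums, and power sums. Without the row and column constraints this is Vinogradov's system, whose main conjecture was proved by Wooley \cite{wooleycubic,wooleynested} and by Bourgain, Demeter, and Guth \cite{bdg}. Brandes and Parsell \cite{brandesparsell} and Brandes and Wooley \cite{brandeswooley} obtained comparable bounds for certain systems with additional equations of lower degree. Bounds of this kind lose a factor $N^\varepsilon$, so they limit a typical sample to a short list of candidates without identifying it. Identification requires \emph{paucity}, meaning that almost all solutions are trivial. For Vinogradov's system of degree $r$, Vaughan and Wooley \cite{vaughanwooley} proved paucity with $r+1$ pairs of variables; see \cite{wooleypaucity} for the difficulty of going further. Our problem has about $r^2/2$ pairs, and the crossing of rows with columns is what makes it tractable. At $\nu=\kappa$, trivial and nontrivial solutions are comparable in number. Br\"udern and Wooley \cite{brudernwooley} earlier used extra linear equations to handle such a situation for a single cubic equation.

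The paper makes three contributions. First, for $\nu<\kappa$ we show that the sample table can be recovered at almost every distribution, so the collision counts give the same asymptotic precision as the full data. Second, for $\nu>\kappa$ we show that the counts cannot distinguish bounded prior densities that the population moments do not distinguish. Third, we show that almost-everywhere consistency also fails at $\nu=\kappa$. All three use one counting theorem.

Section~\ref{sec:prelim} fixes notation and treats the population problem. Section~\ref{sec:threshold} states the threshold, and Section~\ref{sec:counting} proves the counting theorem. Sections~\ref{sec:below} and~\ref{sec:above} deduce recovery and its converse. Section~\ref{sec:numerical} tabulates the required orders, and Section~\ref{sec:discussion} discusses consequences and limitations.

\section{Preliminaries}
\label{sec:prelim}

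Throughout, $a,b\ge2$ and $r\ge3$ are fixed, $m=ab$, and $\nu,\kappa$ are as above. Note that $\kappa\ge r+2$. A \emph{table} is an array $x=(x_c)$ indexed by the $m$ cells $c=(i,j)$, and $\one$ is the table of ones. We write $F\ll G$ for $F=O(G)$. Implied constants may depend on $a,b,r$, on fixed exponents, and on $\varepsilon$, which denotes an arbitrary positive number.

\subsection{Collision Data}

Let $\Delta$ be the open simplex of $a\times b$ probability tables. ``Almost every'' refers to the uniform distribution on $\Delta$. For $P\in\Delta$, let $H(P)$ be the joint Shannon entropy and $I(P)$ the mutual information. A sample of $N$ independent draws from $P$ has a contingency table $n$, and its joint collision statistics are
\[
\widehat C_k=\binom Nk^{-1}\sum_c\binom{n_c}{k}.
\]
The \emph{collision data} $\mathcal D_N$ consist of $\widehat C_2,\ldots,\widehat C_r$, the multiset of row sums of $n$, and the multiset of column sums. By Newton's identities, the marginal collision statistics through order $r$ determine these multisets when $a,b\le r$. In that case $\mathcal D_N$ is equivalent, for given $N$, to the $3(r-1)$ marginal and joint statistics used in \cite{gates2026}.

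An \emph{estimator} is a sequence of functions $\widehat I_N$ of $\mathcal D_N$. It is \emph{consistent at $P$} if $\widehat I_N\to I(P)$ in probability under $P$.

For a real table $x$, let $\mu(x)\in\R^{a+b-1}$ list its row sums and its first $b-1$ column sums, and put
\[
C_k(x)=\sum_c x_c^k,\qquad L(x)=\bigl(\mu(x),C_2(x),\ldots,C_r(x)\bigr).
\]
Thus $\mathcal D_N$ is equivalent to $L(n)$ with the labels of the rows and columns forgotten. We call two distinct integer tables \emph{partners} if they have the same value of $L$.

Two elementary facts will be used repeatedly. By the binomial theorem,
\begin{equation}\label{eq:shift}
L(x)=L(y)\iff L(x+t\one)=L(y+t\one)\qquad(t\in\R).
\end{equation}
Also, if $P$ is uniform on $\Delta$, the Dirichlet integral shows that $n$ is uniform on the $\binom{N+m-1}{m-1}$ nonnegative integer tables with total $N$.

\subsection{Population Moments and Mutual Information}

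The following lemma adapts the gradient argument of \cite{gates2026} to tables.

\begin{Lemma}[Population moments leave mutual information undetermined]\label{lem:population}
Let $\nu\ge r$ and let $P$ be uniform on $\Delta$. Then the conditional law of $I(P)$ given $L(P)$ almost surely has no atoms.
\end{Lemma}

\begin{proof}
The gradients of the coordinates of $\mu$ form a basis of the additive tables $(u_i+v_j)$. Up to nonzero factors and additive tables, the gradients of $C_2,\ldots,C_r,H$ at a positive table $x$ are the tables $(\phi(x_c))$ with $\phi(z)=z,\ldots,z^{r-1},\log z$.

Set the last row and column of $x$ equal to $1$. The $\nu$ contrasts $y_{ij}-y_{ib}-y_{aj}+y_{ab}$, for $i<a$ and $j<b$, annihilate additive tables and send $(\phi(x_c))$ to $\phi(x_{ij})-\phi(1)$. The $r$ functions $\phi-\phi(1)$ are linearly independent. Hence the $\nu\ge r$ free entries can be chosen to make all the gradients independent. Independence is preserved by rescaling $x$, and by analyticity it holds almost everywhere on $\Delta$.

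It follows that $(L(P),H(P))$ has a density on the affine space where the row sums add to one. Since $I+H$ is a function of $\mu$, the lemma follows.
\end{proof}

\subsection{Exponential Sums}

Write $\T=\R/\Z$ and $\ee(t)=\exp(2\pi it)$, and let $\|t\|$ be the distance from $t$ to $\Z$. For an interval of integers $J\subseteq[1,M]$ and $\beta\in\T^d$, put
\[
f_J(\beta)=\sum_{z\in J}\ee(\beta_1z+\cdots+\beta_dz^d).
\]
We use two published results about these sums.

\emph{Vinogradov's mean value theorem} (\cite{bdg}; \cite[Corollary 1.3]{wooleynested}). For every real $s>0$,
\begin{equation}\label{eq:vmvt}
\int_{\T^d}|f_J(\beta)|^{2s}\,d\beta\ll M^{s+\varepsilon}+M^{2s-d(d+1)/2}.
\end{equation}
When $s>d(d+1)/2$, the second term dominates and there is no loss of $M^\varepsilon$.

\emph{Weyl's inequality in inverse form} (\cite[Proposition 4.3]{greentao}). There is $A=A(d)$ such that, if $0<\delta\le1/2$ and $|f_J(\beta)|\ge\delta M$, then some positive integer $q\le\delta^{-A}$ satisfies
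\begin{equation}\label{eq:weyl}
\|q\beta_j\|\le\delta^{-A}M^{-j}\qquad(1\le j\le d).
\end{equation}
Both results are usually stated for initial intervals. The forms above follow by translating $z$ and, for \eqref{eq:weyl}, passing from the binomial basis to monomials.

\section{A Threshold for Mutual Information}
\label{sec:threshold}

\subsection{An Illustrative Example}

The role of integrality is visible already for pair collisions. The tables
\[
\begin{pmatrix}9&4\\3&5\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}5.5&7.5\\6.5&1.5\end{pmatrix}
\]
have the same margins and the same sum of squares, $131$. After division by $21$, they are two distributions that the marginals and the pair-collision probability cannot distinguish. Only the first can be the table of a sample of size $21$.

In general, the competitor of a $2\times2$ table $x$ is obtained by adding $\pm\frac12(x_{11}-x_{12}-x_{21}+x_{22})$ to each entry. It is an integer table exactly when $N$ is even. Thus pair counts remain ambiguous for even $N$, which is why the theorem below excludes $r=2$.

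\subsection{The General Threshold}

\begin{Theorem}[Threshold for estimation from collision counts]\label{thm:main}
Fix $a,b\ge2$ and $r\ge3$.
\begin{enumerate}
\item[(i)] If $\nu<\kappa$, one can compute from $\mathcal D_N$ a table $\widehat n$ with the following property. For almost every $P$, with probability tending to one, $\widehat n$ equals $n$ up to permutations of rows and of columns. The failure probability averaged over $\Delta$ is $O(N^{-\gamma})$ for some $\gamma>(\kappa-r)/(\kappa-1)\ge1/2$.
\item[(ii)] If $\nu=\kappa$, no estimator is consistent at almost every $P$.
\item[(iii)] If $\nu>\kappa$, every estimator is inconsistent at almost every $P$.
\end{enumerate}
In particular, an estimator of mutual information that is consistent almost everywhere exists if and only if $\nu<\kappa$.
\end{Theorem}

\subsection{Interpretation of the Threshold}

In the range $r\le\nu<\kappa$, both Lemma~\ref{lem:population} and Theorem~\ref{thm:main}(i) apply. The population moments then fail to determine mutual information, while their empirical versions determine it asymptotically. There is no contradiction. A continuous function of the normalized data converges to a function of $L(P)$, so it can be consistent only on a null set. The additional information lies in the low-order digits of the counts, which disappear in the limit.

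For square tables, $\nu<\kappa$ forces $a\le r$. Theorem~\ref{thm:main} is then a statement about the $3(r-1)$ marginal and joint collision statistics alone.

\section{Counting Tables with Equal Collision Statistics}
\label{sec:counting}

A \emph{box} is a product $B=\prod_cB_c$ of intervals in $(0,1]$. For boxes $B,B'$ and a positive integer $M$, let $\mathcal P_M(B,B')$ be the number of ordered pairs of partners $x\in MB$, $y\in MB'$.

\begin{Theorem}[The number of partners]\label{thm:count}
Fix $a,b\ge2$ and $r\ge3$.
\begin{enumerate}
\item[(i)] If $\nu<\kappa$, then $\mathcal P_M(B,B')\ll M^{m-\gamma}$ for some $\gamma>(\kappa-r)/(\kappa-1)$.
\item[(ii)] If $\nu\ge\kappa$, then the image under $L$ of Lebesgue measure on $B$ has a square-integrable density $\rho_B$, and
\[
\lim_{M\to\infty}\frac{\mathcal P_M(B,B')}{M^{m+\nu-\kappa}}=\mathfrak S\int\rho_B\,\rho_{B'},
\]
where $\mathfrak S\in[0,\infty)$ depends only on $a,b,r$.
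\end{enumerate}
\end{Theorem}

Appending the same column to two $2\times2$ partners produces $2\times3$ partners, in $M^2$ ways. Since $2\times3$ tables always satisfy $\nu<\kappa$, the $2\times2$ case follows from that case. We therefore assume $m>4$ in this section.

\subsection{Fourier Representation}

For $\alpha=(\alpha_2,\ldots,\alpha_r)\in\T^{r-1}$ and $u\in\T$, define
\[
f_c(u)=\sum_{z\in\Z\cap MB_c}\ee\Bigl(uz+\sum_{k=2}^r\alpha_kz^k\Bigr),
\qquad W_c=M^{-1}f_c\overline{f'_c},
\]
where $f'_c$ is the corresponding sum for $B'$. By Parseval's identity, $\int|W_c|\le1$. The Fourier coefficients of $W_c$ are
\begin{equation}\label{eq:coeff}
\widehat W_c(h)=\frac1M\sum_z\ee\Bigl(\sum_{k=2}^r\alpha_k\bigl((z+h)^k-z^k\bigr)\Bigr),
\end{equation}
where $z$ runs over the interval of integers with $z\in MB'_c$ and $z+h\in MB_c$. They vanish for $|h|\ge M$. Put
\[
\mathcal T(W)=\int_{\T^{a+b}}\prod_{i,j}W_{ij}(u_i+v_j)\,du\,dv,
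\qquad
\mathcal E=\mathcal T(W)-\prod_c\widehat W_c(0).
\]
Integration in $u,v$ imposes equal margins, and integration in $\alpha$ imposes equal power sums. The quantity $M^m\prod_c\widehat W_c(0)$ counts the pairs with $x=y$. Hence
\begin{equation}\label{eq:rep}
\mathcal P_M(B,B')=M^m\int_{\T^{r-1}}\mathcal E(\alpha)\,d\alpha.
\end{equation}

\subsection{A Counting Inequality}

We regard cells as edges of the complete bipartite graph on the rows and columns. Then $\mathcal T(W)$ is a weighted density of that graph, and $\mathcal E$ should be small when the weights are quasirandom. This is the principle behind the counting lemmas of graph theory \cite{cgw,bccz}. We need a version with an exact dependence on the height of the weights.

Let $\ell=\min(a,b)$. For $\Theta\ge1$, say that a trigonometric polynomial $W$ has \emph{height at most $\Theta$} if
\[
\int_\T|W|^s\le\Theta^{s-1}\qquad(1\le s\le2\ell).
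\]
Define
\[
Z_p=\sum_c\sum_{h\ne0}|\widehat W_c(h)|^p.
\]

\begin{Lemma}[Counting inequality]\label{lem:counting}
If every $W_c$ has height at most $\Theta$, then for $2\le p<\infty$,
\[
|\mathcal E|\ll\Theta^{\nu-2/p}Z_p^{2/p}.
\]
\end{Lemma}

\begin{proof}
We begin with a H\"older inequality of Brascamp--Lieb type. Let $G$ be a connected subgraph with $g$ vertices, and let $d_c\in\{1,2\}$ for its edges. We claim that
\begin{equation}\label{eq:tree}
\int\prod_{(i,j)\in G}|W_{ij}(u_i+v_j)|^{d_{ij}}\,du\,dv\le\Theta^{\sum_cd_c-(g-1)}.
\end{equation}
The graph $G$ is a union of $\ell$ stars, some possibly empty. Extend each star to a spanning tree of $G$. Let $y_c\ge1/\ell$ be the fraction of these $\ell$ trees that contain $c$, so that $\sum_cy_c=g-1$. The integrand is the geometric mean, over the trees, of the products of $|W_c|^{d_c/y_c}$ along their edges. On a tree, the variables $u_i+v_j$ are independent and uniform. H\"older's inequality therefore bounds the integral by
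\[
\prod_c\Bigl(\int|W_c|^{d_c/y_c}\Bigr)^{y_c}\le\prod_c\Theta^{d_c-y_c},
\]
which proves \eqref{eq:tree}.

Next, single out the edges $(1,1)$ and $(2,2)$. Split the product over the other edges as $F_1F_2F_0$. Here $F_1$ contains the edges meeting $u_1$ or $v_2$, $F_2$ contains those meeting $u_2$ or $v_1$, and $F_0$ contains those with $i,j\ge3$. These groups are disjoint. Each of the first two has $a+b-3$ edges. Expanding the two distinguished factors gives
\[
\mathcal T(W)=\sum_{h,h'}\widehat W_{11}(h)\widehat W_{22}(h')\phi(h,h'),
\]
where
\[
\phi(h,h')=\int F_0\Bigl(\int F_1\,\ee(hu_1+h'v_2)\,du_1dv_2\Bigr)\Bigl(\int F_2\,\ee(hv_1+h'u_2)\,dv_1du_2\Bigr)
\]
and the outer integral is over the remaining variables. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\sum_{h,h'}|\phi(h,h')|\le\Bigl(\int|F_0||F_1|^2\Bigr)^{1/2}\Bigl(\int|F_0||F_2|^2\Bigr)^{1/2}.
\]
Each integral on the right has the form \eqref{eq:tree}, on a complete bipartite graph with $a-1$ rows and $b-1$ columns. Its exponent is
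\[
2(a+b-3)+(a-2)(b-2)-(a+b-3)=\nu.
\]
Thus $\|\phi\|_1\le\Theta^\nu$. Since $m>4$, removing the two distinguished edges leaves a connected graph, and \eqref{eq:tree} gives
\[
\|\phi\|_\infty\le\Theta^{m-2-(a+b-1)}=\Theta^{\nu-2}.
\]
Hence $\|\phi\|_{p/(p-1)}\le\Theta^{\nu-2/p}$, and
\begin{equation}\label{eq:twoedge}
|\mathcal T(W)|\le\Theta^{\nu-2/p}\,\|\widehat W_{11}\|_p\|\widehat W_{22}\|_p.
\end{equation}
The same bound holds for any two disjoint edges.

Finally, write $W_c=\widehat W_c(0)+U_c$. Both $\widehat W_c(0)$ and $U_c/2$ have height at most $\Theta$. Expand $\mathcal E$ according to the nonempty set of edges that carry a factor $U_c$. If this set has a vertex of degree one, integrating over that vertex gives zero. Otherwise it contains a cycle, and so two disjoint edges. Applying \eqref{eq:twoedge} to those edges proves the lemma.
\end{proof}

For real $\tau\ge\max(\nu,\kappa)$, define
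\[
\Theta_\tau(\alpha)=\max\Bigl\{1,\ \max_c\Bigl(\int_\T|W_c|^{\tau+1}\Bigr)^{1/\tau}\Bigr\}.
\]
We have $\tau+1\ge\max\{(\ell-1)^2+1,6\}\ge2\ell$. Interpolating between the exponents $1$ and $\tau+1$ shows that each $W_c$ has height at most $\Theta_\tau$. Since $r(r+1)/2=\kappa+1$, the bound \eqref{eq:vmvt} gives
\begin{equation}\label{eq:height}
\int\Theta_\tau^\tau\,d\alpha\ll
\begin{cases}M^\varepsilon,&\tau=\kappa,\\ M^{\tau-\kappa},&\tau>\kappa.\end{cases}
\end{equation}

\subsection{Large Fourier Coefficients}

For $R\ge1$, let $\mathfrak M(R)$ be the set of $\alpha\in\T^{r-1}$ for which some positive integer $q\le R$ satisfies $\|q\alpha_k\|\le RM^{-k}$ for $2\le k\le r$. Summing over $q$ gives
\begin{equation}\label{eq:arcs}
\operatorname{meas}\mathfrak M(R)\ll R^rM^{-\kappa}.
\end{equation}

\begin{Lemma}[Moments of $Z_p$]\label{lem:moments}
There are $p_0>2\kappa$ and $w_0>1$, depending only on $r$, such that
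\begin{equation}\label{eq:high}
\int Z_{p_0}^{r+1}\,d\alpha\ll M^{r+1-\kappa},
\qquad
\int_{\alpha\notin\mathfrak M(R)}Z_{p_0}^{r+1}\,d\alpha\ll R^{-1}M^{r+1-\kappa}
\end{equation}
uniformly in $R\ge1$, and
\begin{equation}\label{eq:low}
\int Z_p^w\,d\alpha\ll M^{r-\kappa+\varepsilon}\qquad(p\ge2\kappa-3,\ 1\le w\le w_0).
\end{equation}
\end{Lemma}

\begin{proof}
For $2\le k\le r$, the coefficient of $z^{k-1}$ in the phase of \eqref{eq:coeff} is
\begin{equation}\label{eq:beta}
\beta_{k-1}=kh\alpha_k+\sum_{l>k}\binom l{k-1}h^{l-k}\cdot h\alpha_l.
\end{equation}
Suppose that $h\ne0$ and $|\widehat W_c(h)|\ge\delta$, where $\delta\le1/2$, and take $q$ from \eqref{eq:weyl}. Multiply \eqref{eq:beta} by $q\,r!/k!$. Since $|h|<M$, downward induction on $k$ gives
\[
\Bigl\|\frac{r!}{(k-1)!}\,qh\alpha_k\Bigr\|\ll\delta^{-A}M^{1-k}.
\]
Hence, with $K=\delta^{-A'}$ for a suitable $A'=A'(r)\ge A$, the integer $r!\,q|h|$ belongs to
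\[
\mathcal B_K(\alpha)=\{g\in\Z:1\le g\le KM,\ \|g\alpha_k\|\le KM^{1-k}\text{ for }2\le k\le r\}.
\]
Write $\Lambda_K=|\mathcal B_K(\alpha)|$. There are at most $2K\Lambda_K$ such values of $h$. With $K_j=2^{A'j}$, this gives
\begin{equation}\label{eq:dyadic}
Z_p\ll\sum_{j\ge1}2^{-jp}K_j\Lambda_{K_j}.
\end{equation}

Put $D=(5K^2)^{r-1}$. We claim that
\begin{equation}\label{eq:bohr}
\Lambda_K(\alpha)\ge\lambda\ge1\quad\Longrightarrow\quad\alpha\in\mathfrak M(2DKM/\lambda).
\end{equation}
Let $g^*$ be the largest element of $\mathcal B_K$, and let $n_k(g)$ be an integer nearest to $g\alpha_k$. For $g\in\mathcal B_K$, the integers
\[
g\,n_k(g^*)-g^*n_k(g)\qquad(2\le k\le r)
\]
have absolute value at most $2K^2M^{2-k}\le2K^2$. They divide $\mathcal B_K$ into at most $D$ classes. If $\lambda\ge2D$, some class contains elements $g>g'$ whose difference $g_0$ is at most $2Dg^*/\lambda$. Membership in one class means that
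\[
g_0\alpha_k-\bigl(n_k(g)-n_k(g')\bigr)=\frac{g_0}{g^*}\bigl(g^*\alpha_k-n_k(g^*)\bigr).
\]
If $\lambda<2D$, take $g_0=g^*$ instead. In both cases $g_0\le2DKM/\lambda$ and $\|g_0\alpha_k\|\le2DKM^{1-k}/\lambda$. This proves \eqref{eq:bohr}.

By \eqref{eq:arcs} and \eqref{eq:bohr},
\[
\operatorname{meas}\{\Lambda_K\ge\lambda\}\ll(DK)^rM^{r-\kappa}\lambda^{-r}.
\]
Moreover, $\Lambda_K$ is an integer, it is always at most $KM$, and it is at most $2DKM/R$ outside $\mathfrak M(R)$. Summing over dyadic $\lambda$, we find $A''=A''(r)$ such that
\[
\int\Lambda_K^2\ll K^{A''}M^{r-\kappa},\qquad
\int\Lambda_K^{r+1}\ll K^{A''}M^{r+1-\kappa},\qquad
\int_{\alpha\notin\mathfrak M(R)}\Lambda_K^{r+1}\ll\frac{K^{A''}}RM^{r+1-\kappa}.
\]
For $p_0$ large enough, \eqref{eq:dyadic} and Minkowski's inequality give \eqref{eq:high}, and also
\[
\int Z_{p_0}^2\ll M^{r-\kappa}.
\]

For fixed $h\ne0$, the map $\alpha\mapsto\beta$ in \eqref{eq:beta} has a nonsingular integer matrix, so it preserves the uniform measure on $\T^{r-1}$. Put $p_1=r(r-1)$. Applying \eqref{eq:vmvt} in degree $r-1$ and summing over $h$ gives
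\[
\int Z_{p_1}\ll M^{1-p_1/2+\varepsilon}=M^{r-\kappa+\varepsilon}.
\]
Since $r\ge3$, we can write $2\kappa-3=(1-t)p_1+tp_0$ with $0<t<1$. Every $|\widehat W_c(h)|$ is at most one. Thus for $p\ge2\kappa-3$ we have both $Z_p\le Z_{p_1}$ and $Z_p\le Z_{p_1}^{1-t}Z_{p_0}^t$. The first inequality gives \eqref{eq:low} for $w=1$. The second and H\"older's inequality give it for $w_0=1/(1-t/2)$. The intermediate cases follow from $Z_p^w\le Z_p+Z_p^{w_0}$.
\end{proof}

\subsection{Proof of the Counting Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:count}(i)]
Choose $p\in(2\kappa-3,2\kappa-2)$ so close to $2\kappa-2$ that $w=2\kappa/(p+2)$ lies in $(1,w_0]$. Put $\theta=(1+2/p)/\kappa$. Then
\[
\theta>\frac1{\kappa-1},\qquad w\theta=\frac2p,\qquad \nu-\frac2p\le\kappa(1-\theta),
\]
where the last inequality uses $\nu\le\kappa-1$. Lemma~\ref{lem:counting}, H\"older's inequality, \eqref{eq:height}, and \eqref{eq:low} give
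\[
\int|\mathcal E|\ll\Bigl(\int\Theta_\kappa^\kappa\Bigr)^{1-\theta}\Bigl(\int Z_p^w\Bigr)^\theta\ll M^{-(\kappa-r)\theta+\varepsilon}.
\]
The result follows from \eqref{eq:rep} with $\varepsilon$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(ii)]
Put
\[
\theta=\frac2{p_0(r+1)},\qquad\tau=\frac{\nu-(r+1)\theta}{1-\theta}.
\]
Because $\nu\ge\kappa>r+1$, we have $\tau>\nu\ge\kappa$. So the lossless case of \eqref{eq:height} applies, even when $\nu=\kappa$. Lemma~\ref{lem:counting} gives $|\mathcal E|\ll(\Theta_\tau^\tau)^{1-\theta}(Z_{p_0}^{r+1})^\theta$, and
\[
(1-\theta)(\tau-\kappa)+\theta(r+1-\kappa)=\nu-\kappa.
\]
H\"older's inequality and \eqref{eq:high} therefore yield
\begin{equation}\label{eq:minor}
\int|\mathcal E|\ll M^{\nu-\kappa},\qquad
\int_{\alpha\notin\mathfrak M(R)}|\mathcal E|\ll R^{-\theta}M^{\nu-\kappa}.
\end{equation}

Fix $R$. Let $\mathfrak N(R)$ consist of the points $\alpha_k=\xi_k+\beta_kM^{-k}$, where $\xi\in(\mathbb Q/\Z)^{r-1}$ has order at most $R$ and $\beta\in[-R,R]^{r-1}$. This set contains $\mathfrak M(R)$, and the representation is unique for large $M$. By definition,
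\[
M^m\mathcal T(W)=\sum_{\substack{x\in MB,\ y\in MB'\\ \mu(x)=\mu(y)}}\ee\Bigl(\sum_k\alpha_k\bigl(C_k(x)-C_k(y)\bigr)\Bigr).
\]
Let $x^\circ$ be the upper-left $(a-1)\times(b-1)$ block of $x$. The coordinates $(\mu(x),x^\circ)$ identify integer tables with $\Z^m$, so the pairs with equal margins form a lattice of rank $m+\nu$. Splitting this lattice into residue classes modulo the order of $\xi$ turns the last sum into a finite combination of Riemann sums. Hence $M^{-\nu}\mathcal E(\alpha)$ is bounded and converges to $s(\xi)J(\beta)$. Here $s(\xi)$ is the mean over the lattice of the periodic function $\ee(\sum_k\xi_k(C_k(x)-C_k(y)))$, and
\[
J(\beta)=\int\Phi_B(\mu,\beta)\overline{\Phi_{B'}(\mu,\beta)}\,d\mu,
\qquad
\Phi_B(\mu,\beta)=\int1_B(x)\,\ee\Bigl(\sum_k\beta_kC_k(x)\Bigr)dx^\circ.
\]
Consequently,
\[
M^{\kappa-\nu}\int_{\mathfrak N(R)}\mathcal E\,d\alpha\longrightarrow\sum_{\operatorname{ord}\xi\le R}s(\xi)\int_{[-R,R]^{r-1}}J(\beta)\,d\beta,
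\]
and the same limit holds with absolute values on $\mathcal E$, $s$, and $J$.

By \eqref{eq:minor}, the limits with absolute values are bounded independently of $R$. Since $s(0)=1$, the function $J$ is integrable. When $B=B'$ is the whole cube, $J$ is continuous with $J(0)>0$, so $\mathfrak S=\sum_\xi s(\xi)$ converges absolutely. Letting $R\to\infty$ and using \eqref{eq:minor} again shows that $M^{\kappa-\nu}\int\mathcal E\to\mathfrak S\int J$.

When $B=B'$, Plancherel's theorem in $\mu$ identifies $\int J$ with the squared $L^2$ norm of the Fourier transform of the image measure of $B$. That measure therefore has a density $\rho_B\in L^2$. For general boxes, Plancherel's theorem then gives $\int J=\int\rho_B\rho_{B'}$. Finally, $\mathfrak S\ge0$ because the counts are nonnegative.
\end{proof}

\section{Recovery Below the Threshold}
\label{sec:below}

\subsection{Recovering the Contingency Table}

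\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\widehat n$ be the lexicographically first nonnegative integer table with collision data $\mathcal D_N$. Some permutation of its rows and columns has the same value of $L$ as $n$. Recovery therefore succeeds unless $n$ has a partner. Let $e_N(P)$ be the probability that it has one, where partners may have negative entries.

If $x\ge0$ has total $N$ and $y$ is a partner of $x$, then $|y_c|\le C_2(x)^{1/2}\le N$. By \eqref{eq:shift}, adding $t\one$ for $N<t\le2N$ gives $N$ pairs of partners in $[1,3N]^m$. Different choices of $(x,t)$ give different pairs, since the total determines $t$. By Theorem~\ref{thm:count}(i), there are $O(N^{m-1-\gamma})$ such tables $x$. Hence
\[
\int_\Delta e_N(P)\,dP\ll N^{-\gamma}.
\]

Since $\gamma>(\kappa-r)/(\kappa-1)\ge1/2$, we can choose $\sigma\in(1,2)$ with $\sigma\gamma>1$. Consider the sample sizes $m\lfloor j^\sigma\rfloor+l$, for $j\ge1$ and $0\le l<m$. The integrals above are summable along these sizes, so $e_N(P)\to0$ along them for almost every $P$.

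Fix such a $P$. Every large $N$ can be written as $N'+mt$, where $N'$ is one of these sizes and $0\le t\ll j^{\sigma-1}=o(\sqrt N)$. Let $n'$ be the table of a sample of size $N'$. The tables $n$ and $n'+t\one$ lie on the same affine lattice. Their covariance matrices have ratio $N/N'\to1$, and their means differ by $o(\sqrt N)$. By the local central limit theorem for the multinomial distribution, the total variation distance between their laws tends to zero. Having a partner is invariant under adding $t\one$, so $e_N(P)=e_{N'}(P)+o(1)\to0$.
\end{proof}

\begin{Corollary}[No asymptotic loss of precision]
Let $r\ge3$ and $\nu<\kappa$, and put $\widehat I_N=I(\widehat n/N)$. For almost every $P$,
\[
\sqrt N\bigl(\widehat I_N-I(P)\bigr)\Rightarrow
\mathcal N\Bigl(0,\ \operatorname{Var}_P\log\frac{P(X,Y)}{P_X(X)P_Y(Y)}\Bigr).
\]
\end{Corollary}

\begin{proof}
With probability tending to one, $\widehat I_N$ equals the plug-in estimator $I(n/N)$. The delta method gives the limit.
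\end{proof}

\subsection{Extension to Entropy}

The same recovery gives the joint entropy. It also applies to a single variable, provided that a few group totals are recorded.

\begin{Corollary}[Entropy from collision counts and group totals]
Place $S\ge2$ symbols in distinct cells of a square grid of side $\lceil\sqrt S\rceil$, and let $r\ge\max(3,\sqrt{2S})$. For almost every distribution on these symbols, the labeled row and column totals and the collision counts through order $r$ determine the sample histogram with probability tending to one. They therefore determine the plug-in estimate of Shannon entropy with the same probability.
\end{Corollary}

\begin{proof}
For this grid, $\nu<S\le r^2/2\le\kappa$. Two distinct histograms in $[1,M]^S$ with the same statistics extend to partners in $M^{m-S}$ ways, by filling the unused cells identically. Theorem~\ref{thm:count}(i) bounds the number of such pairs of histograms by $O(M^{S-\gamma})$. The proof of Theorem~\ref{thm:main}(i) now applies with $S$ in place of $m$, translating only the occupied cells.
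\end{proof}

\section{Inconsistency at and Above the Threshold}
\label{sec:above}

To pass between samples of a fixed size and boxes, we use the compact set
\[
\Omega=\{(P+\omega\one)/2:P\in\overline\Delta,\ 1/2\le\omega\le1\}\subset(0,1]^m.
\]
Let $\pi:\Omega\to\overline\Delta$ be the map that returns $P$. Lebesgue measure on $\Omega$ is a constant multiple of $dP\,d\omega$. For $z\in\Omega$, the values $L(z)$ and $(L(\pi z),\omega)$ determine each other. If $x\ge0$ has total $N$ and $N/2\le t\le N$, then $(x+t\one)/(2N)$ lies in $\Omega$ and projects to $x/N$.

\subsection{Above the Threshold}

\begin{Theorem}[Equal population moments give indistinguishable counts]\label{thm:merge}
Let $r\ge3$ and $\nu>\kappa$. Let $\psi_0,\psi_1$ be bounded prior densities on $\Delta$ under which $L(P)$ has the same law. Then the total variation distance between the two resulting laws of $L(n)$ tends to zero.
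\end{Theorem}

\begin{proof}
For a bounded measurable real function $\chi$ on $(0,1]^m$, let $\rho_\chi$ be the density of the image of $\chi(z)\,dz$ under $L$. It is dominated by $\|\chi\|_\infty\rho_{(0,1]^m}$, which is in $L^2$. Thus, if uniformly bounded functions converge in $L^1$, their image densities converge in $L^2$. Define
\[
D_M(\chi)=M^{-m}\sum_\zeta\Bigl|\sum_{x\in\{1,\ldots,M\}^m:\ L(x)=\zeta}\chi(x/M)\Bigr|.
\]
There are $O(M^{m-\nu+\kappa})$ possible values of $\zeta$. By the Cauchy--Schwarz inequality,
\[
D_M(\chi)^2\ll M^{-m-\nu+\kappa}\sum_{L(x)=L(y)}\chi(x/M)\chi(y/M).
\]
The terms with $x=y$ contribute $o(1)$, because $\nu>\kappa$. If $\chi$ is a linear combination of indicators of boxes, Theorem~\ref{thm:count}(ii) gives
\begin{equation}\label{eq:DM}
\limsup_{M\to\infty}D_M(\chi)\ll\|\rho_\chi\|_2,
\end{equation}
with a constant independent of $\chi$. By approximation, \eqref{eq:DM} holds for every Riemann integrable $\chi$.

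For a function $g$ on $\overline\Delta$, put $\widetilde g=(g\circ\pi)1_\Omega$. Let $P$ be uniform and let $g$ be continuous. Each integer $t\in[N/2,N]$ places a separate translated copy of the tables with total $N$ inside $2N\Omega$, and this preserves their partition by the value of $L$. Hence
\[
\E\bigl|\E[g(n/N)\mid L(n)]\bigr|\ll D_{2N}(\widetilde g).
\]
Let $\psi=\psi_0-\psi_1$. Since $g(n/N)-g(P)\to0$ in $L^1$, we obtain
\[
\limsup_{N\to\infty}\E\bigl|\E[\psi(P)\mid L(n)]\bigr|\ll\|\psi-g\|_1+\|\rho_{\widetilde g}\|_2.
\]
The expectation on the left is twice the total variation distance in question. Let $g$ tend to $\psi$ in $L^1$ through uniformly bounded functions. The right side tends to $\|\rho_{\widetilde\psi}\|_2$, which is zero by the hypothesis on the priors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Suppose that an estimator is consistent on a set $\mathcal A$ of positive measure. For a rational number $t$, put
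\[
\mathcal A_0=\mathcal A\cap\{I<t\},\qquad\mathcal A_1=\mathcal A\cap\{I>t\},\qquad w_i=\Pr(P\in\mathcal A_i\mid L(P)).
\]
By Lemma~\ref{lem:population}, we can choose $t$ so that $\E[w_0w_1]>0$. The densities
\[
\psi_i=1_{\mathcal A_i}\,w_{1-i}/\E[w_0w_1]
\]
are bounded and give $L(P)$ the same law. The event $\widehat I_N>t$ has probability tending to zero under $\psi_0$ and to one under $\psi_1$. This contradicts Theorem~\ref{thm:merge}.
\end{proof}

\subsection{The Critical Case}

When $\nu=\kappa$, the number of tables and the number of possible statistics have the same order, so constants matter. We first show that a positive proportion of tables have partners. We then show that partners rarely have nearly the same mutual information.

\begin{Lemma}[Partners at the critical point]\label{lem:critical}
Let $r\ge3$ and $\nu=\kappa$. There is $c_0>0$ such that, for infinitely many $N$, at least $c_0N^{m-1}$ nonnegative integer tables with total $N$ have a nonnegative partner.
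\end{Lemma}

\begin{proof}
Let $\mathrm{He}_k$ be the monic Hermite polynomials for the standard Gaussian, and define
\[
V(z)=\Bigl(\mu(z),\ \sum_c\mathrm{He}_2(z_c),\ \ldots,\ \sum_c\mathrm{He}_r(z_c)\Bigr)\in\R^d,\qquad d=a+b+r-2.
\]
Let $G$ be a table of independent standard Gaussians, with joint density $\varphi$. The vector $V(G)$ is centered. The covariance matrix of $\mu(G)$ has determinant $a^{b-1}b^{a-1}$, so by orthogonality the covariance matrix $\Sigma$ of $V(G)$ satisfies
\[
\det\Sigma=a^{b-1}b^{a-1}\prod_{k=2}^r(m\,k!).
\]
Let $\varphi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$, and put $Q=\prod_{k=2}^rk!$. Since $m-d=r(r-1)/2$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
Q\int_{\R^m}\varphi_\Sigma(V(z))\,dz\ge Q\exp\E\log\frac{\varphi_\Sigma(V(G))}{\varphi(G)}=\Pi^{-1/2},
\qquad
\Pi=\frac{a^{b-1}b^{a-1}m^{r-1}}{(2\pi e)^{r(r-1)/2}\,Q}.
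\end{equation}

We check that $\Pi<1$, using $2\pi e>17$. If $r=3$, then $\{a,b\}=\{2,6\}$ and $\Pi<2304/17^3<1$. If $r\ge4$, we use
\[
a^{b-1}b^{a-1}\le4^\nu,\qquad m\le2\nu+2=r(r+1),\qquad Q^{1/(r-1)}\ge288^{1/3}>6.
\]
These give $\Pi^{1/(r-1)}\le4r(r+1)/(6\cdot2^r)\le5/6$.

For an integer table $x$, the vector $V(x/M)$ is an affine function of the integer vector
\[
\Bigl(\mu(x),\ \sum_c\binom{x_c}2,\ \ldots,\ \sum_c\binom{x_c}r\Bigr).
\]
Its matrix is triangular with entries $O(1/M)$. The diagonal entries are $M^{-1}$, repeated $a+b-1$ times, and $k!M^{-k}$ for $2\le k\le r$. Hence $V(x/M)$ and $L(x)$ determine each other. Moreover, the points $V(x/M)$ lie in a translated lattice with mesh $O(1/M)$ and covolume $QM^{-m}$. The sum of $\varphi_\Sigma$ over this lattice is $(1+o(1))M^m/Q$.

By \eqref{eq:jensen}, there is an integer $T$ with $\int_{[-T,T]^m}\varphi_\Sigma(V(z))\,dz>1/Q$. For large $M$, the sum of $\varphi_\Sigma(V(x/M))$ over integer tables in $[-TM,TM]^m$ therefore exceeds the lattice sum by a positive multiple of $M^m$. Tables without a partner in this cube contribute at most the lattice sum. Since $\varphi_\Sigma$ is bounded, $\gg M^m$ tables in the cube have a partner in the cube.

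Translate the cube to $[0,2TM]^m$. Keep the tables with partners whose totals lie in the most common residue class modulo $m$, and choose $N\in[2TMm,2TMm+m)$ in that class. Adding a nonnegative integer multiple of $\one$ brings each retained table and its partner to total $N$. At most $2TM+1$ tables have the same image, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Disintegrate Lebesgue measure on $(0,1]^m$ as $\int\lambda_\zeta\,d\zeta$, where $\lambda_\zeta$ is carried by $\{L=\zeta\}$. Put
\[
\mathfrak J=\int\lambda_\zeta\otimes\lambda_\zeta\,d\zeta.
\]
Then $\mathfrak J(B\times B')=\int\rho_B\rho_{B'}$, so $\mathfrak J$ is a finite measure. For $\eta\ge0$, consider the compact set
\[
\mathcal F_\eta=\{(z,z')\in\Omega^2:|I(\pi z)-I(\pi z')|\le2\eta\}.
\]
Cover it by finer and finer grids of boxes. Theorem~\ref{thm:count}(ii) shows that $M\mathcal F_\eta$ contains at most $(\mathfrak S\,\mathfrak J(\mathcal F_\eta)+o(1))M^m$ pairs of partners. By Lemma~\ref{lem:population}, the image of $\lambda_\zeta|_\Omega$ under $I\circ\pi$ has no atoms for almost every $\zeta$. Hence $\mathfrak J(\mathcal F_0)=0$, and $\mathfrak J(\mathcal F_\eta)\to0$ as $\eta\to0$.

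Suppose that $\widehat I_N$ is consistent almost everywhere, and fix $\eta>0$. Averaging over uniform $P$ shows that all but $o(N^{m-1})$ nonnegative tables $x$ with total $N$ satisfy $|\widehat I_N(x)-I(x/N)|\le\eta$. For the values of $N$ in Lemma~\ref{lem:critical}, we can select $c_0N^{m-1}/3$ disjoint pairs of partners. The estimator has the same value on both members of a pair. Thus all but $o(N^{m-1})$ of the pairs satisfy $|I(x/N)-I(y/N)|\le2\eta$.

Translating by the integers $t\in[N/2,N]$ produces at least $(c_0/6-o(1))N^m$ pairs of partners in $2N\mathcal F_\eta$. Therefore $\mathfrak S\,\mathfrak J(\mathcal F_\eta)\ge2^{-m}c_0/6$ for every $\eta>0$, a contradiction.
\end{proof}

\section{Numerical Illustration}
\label{sec:numerical}

Table~\ref{tab:orders} evaluates the two thresholds for square tables. Its entries follow directly from Theorem~\ref{thm:main} and Lemma~\ref{lem:population}; no simulation is involved.

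\begin{table}[h]
\centering
\begin{tabular}{lrrrrr}
\hline
Side $a$ of the table & 3 & 4 & 5 & 10 & 100\\
\hline
Sample counts: least sufficient order $r\ge3$ & 3 & 5 & 6 & 13 & 140\\
Population moments: lower bound on the order & 5 & 10 & 17 & 82 & 9802\\
\hline
\end{tabular}
\caption{Collision order needed to obtain Shannon mutual information at almost every $a\times a$ distribution.}
\label{tab:orders}
\end{table}

For $3\times3$ tables, pair and triple counts suffice. These are the six inputs of the pair--triplet approximation in \cite{gates2026}, whose bias generally persists as $N$ grows. For $4\times4$ tables, order four gives $\nu=\kappa=9$. The critical case of the theorem is what shows that order five is required.

\section{Discussion}
\label{sec:discussion}

Collision statistics have two different resolutions. As population quantities, the moments through order $r$ resolve at most $r-1$ of the parameters left free by the marginals. As exact sample counts, for $r\ge3$ and almost every distribution, they resolve up to $(r-1)(r+2)/2-1$ parameters. The separation of approximation error from estimation error in \cite{gates2026} describes continuous functions of the counts at every table size. Theorem~\ref{thm:main} determines when a residual error is unavoidable for all functions of the counts.

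The result also bears on the comparison of clusterings. For two partitions of $N$ objects, the margins are the cluster sizes, and $\sum_c\binom{n_c}k$ is the number of $k$-tuples placed together by both partitions. Gates \cite{gates2025} uses these numbers to connect pair-counting indices with information-theoretic ones. Suppose that $r\ge3$ and $\nu<\kappa$. For all but a fraction $O(N^{-\gamma})$ of $a\times b$ contingency tables, the cluster sizes and the tuple agreements through order $r$ then determine the table up to relabeling. They therefore determine mutual information, variation of information, and every other label-invariant index of the table.

Several limitations remain. The dimensions and the order are fixed, and the constants are not explicit. Recovery is proved at almost every distribution and is not uniform in $P$. The decoder searches through $O(N^\nu)$ tables and needs the counts without rounding, so it is not proposed as a practical replacement for direct estimators. When one side of the table exceeds $r$, the positive result assumes the marginal histograms rather than only their collision counts.

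Two questions follow naturally. The first is whether consistency below the threshold can be achieved at every distribution. The second is how the threshold moves when each count is retained only to a given precision, which would connect the exact counts studied here with the population moments that they estimate.

\begin{thebibliography}{99}

\bibitem{miller} G. A. Miller. Note on the bias of information estimates. In \emph{Information Theory in Psychology}, Free Press, 1955, 95--100.

\bibitem{paninski} L. Paninski. Estimation of entropy and mutual information. \emph{Neural Comput.} 15 (2003), 1191--1253.

\bibitem{valiant} G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{Proc. STOC}, 2011, 685--694.

\bibitem{jiao} J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inf. Theory} 61 (2015), 2835--2885.

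\bibitem{wu} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inf. Theory} 62 (2016), 3702--3720.

\bibitem{acharya} J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi. Estimating R\'enyi entropy of discrete distributions. \emph{IEEE Trans. Inf. Theory} 63 (2017), 38--56.

\bibitem{skorski} M. Sk\'orski. Birthday estimators are uniformly optimal for R\'enyi entropy. arXiv:2610.28581, 2026.

\bibitem{zyczkowski} K. \.Zyczkowski. R\'enyi extrapolation of Shannon entropy. \emph{Open Syst. Inf. Dyn.} 10 (2003), 297--310.

\bibitem{harremoes} P. Harremo\"es. Joint range of R\'enyi entropies. \emph{Kybernetika} 45 (2009), 901--911.

\bibitem{gates2026} A. J. Gates. Finite-resolution information from collision statistics. arXiv:2606.01218, 2026.

\bibitem{wooleycubic} T. D. Wooley. The cubic case of the main conjecture in Vinogradov's mean value theorem. \emph{Adv. Math.} 294 (2016), 532--561.

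\bibitem{wooleynested} T. D. Wooley. Nested efficient congruencing and relatives of Vinogradov's mean value theorem. \emph{Proc. London Math. Soc.} 118 (2019), 942--1016.

\bibitem{bdg} J. Bourgain, C. Demeter, and L. Guth. Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three. \emph{Ann. of Math.} 184 (2016), 633--682.

\bibitem{brandesparsell} J. Brandes and S. T. Parsell. Simultaneous additive equations: repeated and differing degrees. \emph{Canad. J. Math.} 69 (2017), 258--283.

\bibitem{brandeswooley} J. Brandes and T. D. Wooley. Optimal mean value estimates beyond Vinogradov's mean value theorem. arXiv:1901.03153, 2019.

\bibitem{vaughanwooley} R. C. Vaughan and T. D. Wooley. A special case of Vinogradov's mean value theorem. \emph{Acta Arith.} 79 (1997), 193--204.

\bibitem{wooleypaucity} T. D. Wooley. Paucity problems and some relatives of Vinogradov's mean value theorem. arXiv:2107.12238, 2021.

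\bibitem{brudernwooley} J. Br\"udern and T. D. Wooley. An instance where the major and minor arc integrals meet. arXiv:1902.05155, 2019.

\bibitem{greentao} B. Green and T. Tao. The quantitative behaviour of polynomial orbits on nilmanifolds. \emph{Ann. of Math.} 175 (2012), 465--540.

\bibitem{cgw} F. R. K. Chung, R. L. Graham, and R. M. Wilson. Quasi-random graphs. \emph{Combinatorica} 9 (1989), 345--362.

\bibitem{bccz} C. Borgs, J. T. Chayes, H. Cohn, and Y. Zhao. An $L^p$ theory of sparse graph convergence I: limits, sparse random graph models, and power law distributions. \emph{Trans. Amer. Math. Soc.} 372 (2019), 3019--3062.

\bibitem{gates2025} A. J. Gates. Unifying information-theoretic and pair-counting clustering similarity. arXiv:2511.03000, 2025.

\end{thebibliography}

\end{document}
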